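# A SHORT PROOF OF THE KUM–KIM THEOREM ON GENERALIZED VECTOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof, under the original hypotheses, of the theorem of Kum and Kim on weak solutions of generalized vector quasi-variational inequalities over a compact convex set. It uses one compact graph and Brouwer's theorem. With the Lefschetz theorem for finite polyhedra in place of Brouwer's, the same construction gives their non-compact theorem, in which the constraint sets lie in a fixed compact set, without local convexity and without relative compactness of the range of the operator.

2020 Mathematics Subject Classification: 47J20, 49J40.

Key words and phrases: generalized vector quasi-variational inequality, weak solution, Brouwer's theorem.

## 1. Introduction and preliminaries

Throughout, $E$ and $F$ are real Hausdorff topological vector spaces and $X$ is a nonempty convex subset of $E$. The space $L(E,F)$ of continuous linear operators carries the topology of compact convergence, and $\langle s,v\rangle$ stands for $s(v)$. The data are a map $g:X\to X$ and multifunctions $T:X\to 2^{L(E,F)}$, $A:X\to 2^X$ and $C:X\to 2^F$, where each $C(x)$ is a convex cone, not necessarily closed. We write $A^{-1}(y)=\{x\in X: y\in A(x)\}$ and $W(x)=F\setminus(-\operatorname{int}C(x))$, and $\operatorname{cl}A(x)$ is the closure of $A(x)$ in $X$.

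We study the following problem, whose solutions are known as *weak solutions*:

(GVQVI) Find $\hat x\in X$ with $\hat x\in\operatorname{cl}A(\hat x)$ and
$$\langle T(\hat x),y-g(\hat x)\rangle\not\subseteq-\operatorname{int}C(\hat x)\quad\text{for all }y\in A(\hat x).\tag{1.1}$$

Kim and Tan [11] treated single-valued $T$ and asked about the multi-valued case. Kum and Kim [12, Theorem 1] answered the question by means of an equilibrium theorem for games due to Ding, Kim and Tan [5]. As they report, Khanh and Luu [10] had given an answer for closed cones, under different topological assumptions, by Fan's KKM lemma [6].

The shortest earlier route known to us runs as follows. One introduces the preference multifunction
$$P(x)=\{y\in X:\langle T(x),y-g(x)\rangle\subseteq-\operatorname{int}C(x)\}$$
and puts $\Phi(x)=A(x)\cap P(x)$ if $x\in\operatorname{cl}A(x)$, and $\Phi(x)=A(x)$ otherwise. One then verifies for $\Phi$ the hypotheses of Fan's lemma or of the equivalent Fan–Browder theorem [2]. Such splicing is familiar from abstract economies [5, 13] and from quasi-equilibrium problems [8].

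Our purpose is to prove [12, Theorem 1] directly. We record feasibility and the operator together in one compact set of pairs $(x,s)$. The closed sets we need are then projections, and what remains is Brouwer's theorem for an explicit map. The proof streamlines classical ideas: its open sets are the fibres of $\Phi$, obtained in another way, and averaging over a finite open cover is Browder's device [2]. Remark 1 lists the steps that are saved. Theorem 2, which is not needed for Theorem 1, removes two hypotheses from the non-compact result [12, Theorem 2].

A multifunction $S$ is *upper semicontinuous* if $\{x:S(x)\subseteq V\}$ is open whenever $V$ is open. Recall that finite-dimensional subspaces of $E$ are closed and carry the Euclidean topology. *Brouwer's theorem* says that a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.

We also use two textbook facts, whose proofs are included for completeness.

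**LEMMA 1.** *If $Z$ is compact and $S:Z\to2^Y$ is upper semicontinuous with compact values, then the graph of $S$ is compact.*

PROOF. Take an open cover of the graph and a point $x\in Z$. Finitely many members cover $\{x\}\times S(x)$. By the tube lemma their union contains an open box $N\times V\supseteq\{x\}\times S(x)$. Shrink $N$ so that $S(N)\subseteq V$. These members then cover the part of the graph over $N$, and finitely many such $N$ cover $Z$. □

**LEMMA 2.** *If $Z\subseteq E$ is compact, then $(s,v)\mapsto\langle s,v\rangle$ is continuous on $L(E,F)\times Z$.*

PROOF. Write $\langle s,v\rangle-\langle s_0,v_0\rangle=\langle s-s_0,v\rangle+\langle s_0,v-v_0\rangle$. The first term tends to $0$ uniformly on $Z$ as $s\to s_0$, and the second tends to $0$ as $v\to v_0$. □

## 2. Main results

The first theorem is [12, Theorem 1], with its hypotheses unchanged.

**THEOREM 1.** *Let $X$ be a nonempty compact convex subset of $E$. Assume that*

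1. *$T$ is upper semicontinuous with nonempty compact values, and $g$ is continuous;*
2. *each $C(x)$ is a convex cone with $\operatorname{int}C(x)\ne\emptyset$ and $C(x)\neq F$, and the graph of $W$ is closed in $X\times F$;*
3. *each $A(x)$ is nonempty and convex, each $A^{-1}(y)$ is open in $X$, and $\operatorname{cl}A$ is upper semicontinuous;*
4. *$\langle T(x),x-g(x)\rangle\not\subseteq-\operatorname{int}C(x)$ for all $x\in X$.*

*Then (GVQVI) has a solution.*

PROOF. *Step 1.* The set $K=\{x:x\in\operatorname{cl}A(x)\}$ is compact by Lemma 1, being the projection of the part of the graph of $\operatorname{cl}A$ on the diagonal. By the same lemma,
$$G=\{(x,s):x\in K,\ s\in T(x)\}$$
is compact. For $y\in X$, let $R_y$ be the projection to $X$ of
$$\{(x,s)\in G:\langle s,y-g(x)\rangle\in W(x)\}.$$
This set is closed in $G$, by (2) and Lemma 2 with $Z=y-g(K)$. So $R_y$ is compact, and
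$$U_y=A^{-1}(y)\setminus R_y$$
is open in $X$. A point $x$ lying in no $U_y$ belongs to $R_y$ for every $y$ in the nonempty set $A(x)$, and is therefore a solution.

*Step 2.* Suppose there is no solution. Then finitely many sets $U_{y_1},\dots,U_{y_n}$ cover $X$. On the polytope $\Pi=\operatorname{co}\{y_1,\dots,y_n\}$, let $d_i(x)$ be the Euclidean distance from $x$ to $\Pi\setminus U_{y_i}$, or $1$ if that set is empty. Thus $d_i(x)>0$ exactly when $x\in U_{y_i}$, and
$$f(x)=\frac{\sum_i d_i(x)\,y_i}{\sum_i d_i(x)}\tag{2.1}$$
is a continuous self-map of $\Pi$. Brouwer's theorem gives a point $z=f(z)$. It is a convex combination of those $y_i$ for which $z\in U_{y_i}$.

*Step 3.* These $y_i$ lie in the convex set $A(z)$, so $z\in A(z)$ and hence $z\in K$. By (4), choose $s\in T(z)$ with $\langle s,z-g(z)\rangle\in W(z)$. Since $(z,s)\in G$ and $z\notin R_{y_i}$, each of these $y_i$ satisfies
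$$\langle s,y_i-g(z)\rangle\in-\operatorname{int}C(z).$$
Taking the convex combination gives $\langle s,z-g(z)\rangle\in-\operatorname{int}C(z)$, contrary to the choice of $s$. □

REMARK 1. The route through $\Phi$ requires one to prove that $P$ has convex values and open fibres, that $K$ is closed, and that the spliced multifunction has open fibres. In [12] the fibres of $P$ are handled by selecting a net of operators, extracting a subnet and identifying its limit. An existence theorem for multifunctions in topological vector spaces is then invoked, and its proof must be counted as well.

Here the topological verifications reduce to projecting a closed subset of $G$. Neither $P$ nor $\Phi$ has to be defined, no case distinction is made, and convexity of the cone is applied to a single operator $s$. Formula (2.1) replaces the existence theorem for multifunctions. It needs only Euclidean distances, not a partition of unity on $X$.

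REMARK 2. Every proof of Theorem 1 also proves Brouwer's theorem, so an input of that strength is unavoidable. The argument is well known; see [7, Proposition 4.1]. Given a compact convex $X\subseteq\mathbb R^k$ and a continuous $\varphi:X\to X$, take $F=\mathbb R$, $C(x)=[0,\infty)$, $A(x)=X$, $g(x)=x$ and $T(x)=\{x-\varphi(x)\}$. Then (1.1) at $y=\varphi(\hat x)$ reads $-\|\hat x-\varphi(\hat x)\|^2\ge0$.

For non-compact $X$, only Step 2 needs a new argument. We use the *Lefschetz theorem* [9, Theorem 2C.3]: a continuous self-map $h$ of a finite polyhedron $M$ has a fixed point if
$$\Lambda(h)=\sum_k(-1)^k\operatorname{tr}\big(h_*:H_k(M;\mathbb Q)\to H_k(M;\mathbb Q)\big)\ne0.$$

**THEOREM 2.** *Let $X$ be a convex subset of $E$ and $D$ a nonempty compact subset of $X$. Assume (1)–(4) of Theorem 1, and that $A(x)\subseteq D$ for all $x\in X$. Then (GVQVI) has a solution in $D$.*

PROOF. Since $D$ is closed, $K\subseteq D$. Step 1 therefore remains valid, with Lemma 1 applied to the restriction of $\operatorname{cl}A$ to $D$, and every solution lies in $D$. Suppose there is none, so that the open sets $U_y$, $y\in D$, cover $X$.

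Choose $y_1,\dots,y_m\in D$ with $D\subseteq N:=U_{y_1}\cup\dots\cup U_{y_m}$, and put $\Pi=\operatorname{co}\{y_1,\dots,y_m\}$. Add points $y_{m+1},\dots,y_n\in D$ so that $U_{y_1},\dots,U_{y_n}$ cover $\Pi$. Let $H$ be the linear span of $y_1,\dots,y_n$.

The nonempty compact set $\Pi\cap D$ lies in the open set $N$. In a sufficiently fine triangulation of $\Pi$, the closed simplices meeting $D$ therefore form a finite polyhedron $M$ with
$$\Pi\cap D\subseteq M\subseteq\Pi\cap N.$$
Put $B=M\cup(D\cap H)$ and $Y=\Pi\cup B$. These are compact subsets of $X\cap H$, and $B\subseteq N$. Hence the sets
$$V_i=Y\cap U_{y_i}\quad(i\le m),\qquad V_i=(Y\cap U_{y_i})\setminus B\quad(i>m)$$
form an open cover of $Y$. Define a continuous map $f:Y\to H$ by (2.1), where now $d_i(x)$ is the distance from $x$ to $Y\setminus V_i$, or $1$ if that set is empty.

For every $x\in Y$, convexity of $A(x)$ gives $f(x)\in A(x)\cap H\subseteq D\cap H$. For $x\in B$, only indices $i\le m$ contribute, so $f(x)\in\Pi\cap D$. Thus
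$$f(\Pi)\subseteq B,\qquad f(B)\subseteq M.$$
In particular, $h=f|_M$ maps $M$ into itself, and $h^2$ is the composite
$$M\hookrightarrow\Pi\xrightarrow{\ f\circ f\ }M.$$
As $\Pi$ is convex, $h_*^2=0$ on the reduced rational homology of $M$. All traces of $h_*$ on reduced homology consequently vanish, and $\Lambda(h)=1$. So $f$ has a fixed point $z$, which is a convex combination of points $y_i$ with $z\in U_{y_i}$. Step 3, which uses no compactness, gives a contradiction. □

REMARK 3. In [12, Theorem 2] it is assumed in addition that $E$ is locally convex, that $T(X)$ lies in a compact subset of $L(E,F)$, and that $g(X)\subseteq D$.

The fixed point question underlying Theorem 2, for compact multifunctions with convex values and open fibres, goes back to Ben-El-Mechaiekh [1]. It can also be settled through Cauty's solution of the Schauder problem (see [4]), which the finite-dimensional argument above does not require. Computing a Lefschetz number from an iterate is a standard method of asymptotic fixed point theory [3].
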